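\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{prop}{\sc Proposition}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The minimum Wasserstein distance process under covariate shift:
every Donsker class, exact covariance and bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum Wasserstein distance estimator (W-estimator) of a target distribution under covariate shift coincides with 1-nearest neighbor imputation. Lang, Zhang and Liu (2026) stated a central limit theorem for one smooth expectation and left the limit of the whole process open. We prove that, for a bounded density ratio, the estimator centered at its mean has a Gaussian limit over \emph{every} Donsker class. The dimension, the covariate density and the ratio of the sample sizes are arbitrary, and no continuity or entropy condition is needed. We also prove a converse. The key step is a distribution-free, finite-sample bound on the uniform error over any function class by Rademacher averages of independent data. For distribution functions a square integrable density ratio suffices, and this condition is sharp. For smooth densities we determine exactly when the process may be centered at the truth. The limiting covariance corrects the variance stated by Lang, Zhang and Liu and rules out super-efficiency.
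\end{abstract}

\section{Introduction}

Under covariate shift, a labeled source sample is used to learn about a target population that has different covariates but the same conditional distribution of the response (Shimodaira, 2000). Responses missing at random give rise to the same structure. Lang, Zhang and Liu (2026), henceforth LZL, reweight the $n$ source observations so that their covariates are as close as possible, in Wasserstein distance, to the $m$ target covariates. They show that the resulting W-estimator is 1-nearest neighbor (1-NN) imputation. Their main result, Theorem 2, asserts asymptotic normality for the target mean of one bounded function with smooth conditional moments, when $m=O(n)$. Its assumptions force the covariate dimension $d$ to be one, and its variance omits a term that is positive when $m$ and $n$ are comparable and the response is noisy (see Corollary~\ref{cor:scalar}). LZL close by asking for the limit of the estimated distribution function as a process.

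Earlier theory for nearest neighbor imputation falls into three groups.
\emph{The first group gives normal limits for a single function.} Abadie and Imbens (2006) proved asymptotic normality after subtracting a random conditional bias, and found the limiting variance for $d=1$. Chen and Han (2026) found it for every $d$, assuming continuous densities bounded away from zero on a compact convex support, and Lipschitz conditional moments. Their formula involves the Voronoi constant of Devroye et al.\ (2017). Devroye et al.\ (2018) treated a related statistic, centered at its mean, without covariate shift.
\emph{The second group bounds the bias and variance.} It includes Portier et al.\ (2024), Holzmann and Meister (2024), Viel et al.\ (2025) and Liu et al.\ (2026). Viel (2026) allows a square integrable density ratio, under local conditions on the densities and a H\"older regression function.
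\emph{The third group concerns many functions at once.} Sharpnack (2019) gave a uniform law of large numbers under a bracketing condition. Galvao et al.\ (2026) proved weak convergence of the outcome distribution function when matching is on a scalar propensity score and the conditional distribution function is Lipschitz in that score. Related results concern local empirical processes at one covariate value (Portier, 2021) and finite-dimensional limits of geometric random measures (Baryshnikov and Yukich, 2005).

In this paper we show that the W-estimator inherits the uniform limit theory of an independent sample. The obstacle is that its weights are dependent, are functions of the observations they multiply, and can be larger than $1/n$ by a logarithmic factor. Multiplier central limit theorems therefore do not apply, and a general Donsker class offers no entropy bound with which to chain. The contributions are the following.

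\begin{itemize}
\item \textbf{A comparison with independent sampling.} For every function class and all $n$ and $m$, the uniform fluctuation of the W-estimator is bounded by ordinary Rademacher averages. The constant depends only on $d$ and on the bound for the density ratio.

\item \textbf{A Gaussian limit over every Donsker class.} This holds in every dimension and without smoothness. Neither the Donsker property nor square integrability of the density ratio can be dropped.

\item \textbf{The distribution function process.} For smooth densities with the target supported in the interior, centering at the truth is valid if and only if $\min(m,n)=o(n^{4/d})$. Extrapolation removes this restriction. With a common boundary, centering at the truth can fail already for $d=2$.
\end{itemize}

Section~\ref{sec:shift} presents the results under covariate shift, Section~\ref{sec:missing} carries them to missing data, and Section~\ref{sec:disc} discusses their limits. The Appendix contains the proofs.

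\section{W-process under covariate shift}\label{sec:shift}

Let $P$ and $Q$ be the source and target laws of $Z=(X,Y)\in\R^d\times\R$. The same letters denote their covariate marginals. We observe independent and identically distributed (i.i.d.) $Z_1,\ldots,Z_n$ from $P$ and, independently, i.i.d.\ covariates $\tilde X_1,\ldots,\tilde X_m$ from $Q$. The following model is that of LZL and is in force throughout.

\begin{assumption}\label{as:model}
The source covariate has a Lebesgue density $f_0$, and $(dQ/dP)(x,y)=r(x)$ for some function $r$.
\end{assumption}

Put $f_1=rf_0$, $N=n+m$ and $n_*=nm/N$, so that $n_*\le\min(m,n)\le 2n_*$. Limits are taken as $n,m\to\infty$ with $n/N\to\eta\in[0,1]$. We write $\mu g=\int g\,d\mu$, $\|\mu\|_{\cG}=\sup_{g\in\cG}|\mu g|$, and $\|\cdot\|_p$ for the $L_p(P)$ norm. Let
\[
g_1(x)=\e\{g(Z)\mid X=x\},\qquad v_{gh}(x)=\cov\{g(Z),h(Z)\mid X=x\}.
\]
Function classes are assumed pointwise measurable: each member is a pointwise limit of a sequence from a fixed countable subclass.

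\subsection{The estimator and a comparison inequality}

Let $i(x)$ be the index of the source covariate nearest to $x$, and call $Z_{i(x)}$ the donor of $x$. By Theorem 1 of LZL, the W-estimator of $Q$ is almost surely
\[
\hat Q=\sum_{i=1}^n\hat p_i\delta_{Z_i}=\frac1m\sum_{j=1}^m\delta_{Z_{i(\tilde X_j)}},
\]
and that of $\theta=Qg$ is $\hat\theta=\hat Qg$. The nonrandom measure $Q_n=\e\hat Q$ is the law of one donor. We define the \emph{W-process} as
\[
\W_{n,m}=\sqrt{n_*}\,(\hat Q-Q_n).
\]
With $\epsilon_1,\epsilon_2,\ldots$ independent random signs, the Rademacher averages of a class $\cH$ are $\phi_{\cH}(j)=\e\|\sum_{i\le j}\epsilon_i\delta_{Z_i}\|_{\cH}$.

\begin{theorem}\label{thm:comp}
Suppose $r\le R$. Let $\psi:[0,\infty)\to[0,\infty)$ be concave with $\phi_{\cH}(j)\le\psi(j)$ for all $j\ge1$. Then, for all $n,m\ge1$,
\[
\e\|\hat Q-Q_n\|_{\cH}\le\frac{C_dR}{n_*}\sum_{k=1}^\infty k^3\,\psi\{(3/4)^kn_*\},
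\]
where $C_d$ depends only on $d$.
\end{theorem}

For example, if $\phi_{\cH}(j)/j\le Aj^{-\beta}$ for all $j$ and some $\beta\in(0,1)$, then $\e\|\hat Q-Q_n\|_{\cH}\le C_{d,\beta}RAn_*^{-\beta}$. Such rates thus pass from independent data to the W-estimator with no logarithmic loss, whether or not the class is Donsker.

\subsection{Asymptotic properties of the W-process}

Let $\mathbb P_n$ be the source empirical measure and $\G_n=\sqrt n(\mathbb P_n-P)$. A class $\cG$ is $P$-Donsker if $\G_n$ converges weakly in $\ell^\infty(\cG)$ to a tight $P$-Brownian bridge $\G$. We denote weak convergence by $\rightsquigarrow$.

\begin{assumption}\label{as:donsker}
The class $\cG$ is $P$-Donsker and $\|P\|_{\cG}<\infty$.
\end{assumption}

\begin{assumption}\label{as:ratio}
Either (i) $r$ is bounded; or (ii) $\cG$ has a finite uniform entropy integral relative to an envelope $G$, and $\|r\|_p+\|G\|_{p'}<\infty$ for some $p\in[2,\infty)$ with $1/p+1/p'=1/2$.
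\end{assumption}

Write $B(x,t)$ for the open ball and $|\cdot|$ for Lebesgue measure, and set
\[
\alpha_d=\int_{\R^d}\int_{\R^d}\exp\{-|B(w,\|w\|)\cup B(w',\|w'\|)|\}\,dw\,dw'.
\]
This is the second moment of the volume of a typical Poisson--Voronoi cell. The volume of the union lies between the maximum and the sum of the two volumes, so $1\le\alpha_d\le2$. Direct integration gives $\alpha_1=3/2$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:model}--\ref{as:ratio}, for every $d\ge1$ and $\eta\in[0,1]$,
\[
(\W_{n,m},\G_n)\rightsquigarrow(\W,\G)\quad\text{in }\ell^\infty(\cG)\times\ell^\infty(\cG).
\]
The limit is tight, centered and Gaussian, with
\[
\cov(\W g,\W h)=\eta\,\cov_Q(g,h)+(1-\eta)\,\alpha_d\,P(r^2v_{gh})
\]
and $\cov(\W g,\G h)=\sqrt{1-\eta}\;Qv_{gh}$.
\end{theorem}

Case (i) covers Donsker classes that have no uniform entropy bound, such as the convex subsets of the unit square under a bounded density (Bolthausen, 1978). It also covers Donsker classes whose envelope is not square integrable. Case (ii) covers the distribution function, that is, the class
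\[
\cG_0=\{z\mapsto I(z\le t):t\in(-\infty,\infty]^{d+1}\},
\]
under the single condition $Pr^2<\infty$. For one function we obtain the following.

\begin{corollary}\label{cor:scalar}
(i) If $r$ is bounded and $Pg^2<\infty$, or if $g$ is bounded and $Pr^2<\infty$, then $\sqrt{n_*}(\hat\theta-\e\hat\theta)\rightsquigarrow\W g$.

(ii) Let $g$ be bounded and $g_1$ Lipschitz. Suppose Assumption 3(i)--(ii) of LZL holds, namely
\begin{equation}\label{eq:lzl}
\e\|X_{i(\tilde X_1)}-\tilde X_1\|^2=o(n^{-1}),\qquad \Pr\{i(\tilde X_1)=i(\tilde X_2)\}=O(n^{-1}).
\end{equation}
Then $d=1$ and $Pr^2<\infty$. If $m/n\to c\in[0,\infty)$, then
\[
\sqrt m(\hat\theta-\theta)\rightsquigarrow\mathcal N\{0,\ \var_Q(g)+\tfrac32c\,P(r^2v_{gg})\}.
\]
\end{corollary}

Theorem 2 of LZL states the variance $\var_Q(g)$, which is correct only if $cP(r^2v_{gg})=0$. For instance, let both covariates be uniform on $[0,1]$, let $g=Y$ be an independent random sign, and let $m=n$. Their assumptions hold, but the limiting variance is $5/2$ instead of $1$. The extra term comes from reuse of donors. For a single function it is the two-sample form of the term found by Abadie and Imbens (2006) and Chen and Han (2026). For $\eta\in(0,1)$ the variance on the $\sqrt N$ scale is
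\[
\frac{\var(\W g)}{\eta(1-\eta)}=\sigma^2_{\rm eff}+\frac{Qv_{gg}}{1-\eta}+\frac{\alpha_d-1}{\eta}P(r^2v_{gg}),
\]
where $\sigma^2_{\rm eff}=\var_Q(g_1)/(1-\eta)+P(r^2v_{gg})/\eta$ is the efficiency bound in Lemma 1 of LZL. Hence the W-estimator is not super-efficient.

The next result shows that the conditions of Theorem~\ref{thm:main} are needed.

\begin{prop}\label{prop:nec}
(i) Let $r$ be bounded away from zero and infinity, and let $\cG\subset L_2(P)$ have an integrable envelope. Then $\W_{n,m}$ has a tight weak limit in $\ell^\infty(\cG)$ along every sequence $n,m\to\infty$ with $n/N$ convergent if and only if $\cG$ is $P$-Donsker.

(ii) Suppose that $Pr^2=\infty$, $\eta<1$, $g$ is bounded and $v_{gg}$ is bounded away from zero. Then $\sqrt{n_*}(\hat\theta-c_{n,m})$ is not bounded in probability for any constants $c_{n,m}$.
\end{prop}

\subsection{Bias and extrapolated W-estimation}

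To replace $Q_n$ by $Q$ we must control a nonrandom bias. Some smoothness is unavoidable here, for any estimator (Holzmann and Meister, 2024, Theorem 3). We place all of it on the covariate densities, so that $\cG$ and the conditional law of $Y$ need none.

\begin{assumption}\label{as:smooth}
For an integer $s\ge2$, the density $f_1$ is $C^s$ on $\R^d$ with compact support $K$, and $f_0$ is positive and $C^s$ on a neighborhood of $K$.
\end{assumption}

Then $r$ is bounded. With $\omega_d=|B(0,1)|$, define, as zero outside $K$,
\begin{equation}\label{eq:b1}
\zeta=f_1f_0^{-2-2/d},\qquad b_1=\frac{\Gamma(1+2/d)}{2d\,\omega_d^{2/d}}\,\frac{\operatorname{div}(f_0^2\nabla\zeta)}{f_0}.
\end{equation}
For smooth $g_1$, integration by parts turns $P(b_1g)$ into the bias constant of Abadie and Imbens (2006) and Viel et al.\ (2025).

To remove the bias we use Richardson extrapolation, as in the ensemble estimators of Sricharan et al.\ (2013). Let $J=\lfloor d/4\rfloor$, and fix distinct positive $\tau_0,\ldots,\tau_J$ with sum one. Let $a_0,\ldots,a_J$ solve the Vandermonde system $\sum_la_l\tau_l^{-2j/d}=I(j=0)$, $0\le j\le J$. Compute W-estimators $\hat Q_l$ from disjoint subsamples of sizes $(\lfloor\tau_ln\rfloor,\lfloor\tau_lm\rfloor)$, and put $\hat Q_{\rm ex}=\sum_la_l\hat Q_l$.

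\begin{theorem}\label{thm:bias}
Suppose Assumptions \ref{as:model}, \ref{as:donsker} and \ref{as:smooth} hold.

(i) If $\sqrt{n_*}\,n^{-2/d}\to\lambda\in[0,\infty)$, then $\sqrt{n_*}(\hat Q-Q)$ converges weakly in $\ell^\infty(\cG)$ to $g\mapsto\W g+\lambda P(b_1g)$. For $d\le3$, always $\lambda=0$.

(ii) $\sqrt{n_*}(\hat Q-Q)\rightsquigarrow\W$ in $\ell^\infty(\cG_0)$ if and only if $\min(m,n)=o(n^{4/d})$.

(iii) If $s\ge d/2$, then $\sqrt{n_*}(\hat Q_{\rm ex}-Q)\rightsquigarrow(\sum_la_l^2/\tau_l)^{1/2}\,\W$ in $\ell^\infty(\cG)$.
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:bias} answer the question of LZL about the distribution function. For one smooth function, a regular boundary common to both supports leaves the bias negligible when $d\le3$ (Viel et al., 2025). The process behaves differently.

\begin{prop}\label{prop:boundary}
Let both covariates be uniform on $[0,1]^d$, with $d\ge2$ and $\eta<1$. Then $\sqrt{n_*}(\hat Q-Q)$ does not converge weakly to $\W$ in $\ell^\infty(\cG_0)$. For $d\ge3$ its norm tends to infinity in probability.
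\end{prop}

Confidence bands can be obtained without estimating the covariance, by batching in the spirit of Ibragimov and M\"uller (2010). Fix $L\ge2$. Let $\hat Q^{(1)},\ldots,\hat Q^{(L)}$ be W-estimators from disjoint subsamples of sizes $(\lfloor n/L\rfloor,\lfloor m/L\rfloor)$, and let $\bar Q$ be their average. Put $V_l=(\sum_{j\le l}\hat Q^{(j)}-l\hat Q^{(l+1)})/\sqrt{l(l+1)}$.

\begin{corollary}\label{cor:band}
In the setting of Theorem \ref{thm:bias}(i) with $\lambda=0$ and $\W$ not identically zero,
\[
\Pr\Big\{\|\bar Q-Q\|_{\cG}\le L^{-1/2}\max_{l<L}\|V_l\|_{\cG}\Big\}\to1-1/L.
\]
\end{corollary}

\section{Extension to missing responses}\label{sec:missing}

Let $(X_i,Y_i,D_i)$, $1\le i\le N$, be i.i.d., with $Y_i$ observed only if $D_i=1$. Suppose $\Pr(D=1\mid X,Y)=\pi(X)>0$ and $\eta=\e D<1$. Let $\mu$ be the law of $Z$, and let $P$ and $Q$ be its conditional laws given $D=1$ and $D=0$. Then $r=\eta(1-\pi)/\{(1-\eta)\pi\}$. With $n=\sum_iD_i$ and $\hat\eta=n/N$, the W-estimator of $\mu$ is $\hat\mu=\hat\eta\,\mathbb P_n+(1-\hat\eta)\hat Q$.

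\begin{theorem}\label{thm:missing}
Suppose Assumptions \ref{as:model}--\ref{as:ratio} hold and $\|Q_k-Q\|_{\cG}=o(k^{-1/2})$ as $k\to\infty$. Then $\sqrt N(\hat\mu-\mu)$ converges weakly in $\ell^\infty(\cG)$ to a tight centered Gaussian process with covariance
\[
\cov_\mu(g,h)+\mu\big[v_{gh}\{2(1-\pi)+\alpha_d(1-\pi)^2/\pi\}\big].
\]
\end{theorem}

The bias condition holds, for example, under Assumption \ref{as:smooth} with $d\le3$. Theorem 4 of LZL retains only the first term of this covariance. The full variance exceeds the efficiency bound $\var_\mu(g_1)+\mu(v_{gg}/\pi)$ by $\mu[v_{gg}(1-\pi)\{1+(\alpha_d-1)(1-\pi)/\pi\}]\ge0$.

\section{Discussion}\label{sec:disc}

The fluctuations of the W-estimator are governed by the same function classes as those of an independent sample. Smoothness matters only for the bias, and dimension affects the fluctuations only through constants. Two restrictions remain. For an unbounded density ratio we use a uniform entropy condition, and we have not characterized the admissible classes in that case. Also, the constant in Theorem~\ref{thm:comp} grows exponentially with $d$, and extrapolation inflates the variance, so the results concern fixed dimension.

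\appendix
\section{Proofs}

\subsection{Preliminaries}

Put $\rho=3/4$. Let $\cS$ be the $\sigma$-field of the source sample, and let
\[
q_i=Q\{x:i(x)=i\},\qquad \nu=\e(\hat Q\mid\cS)=\sum_iq_i\delta_{Z_i}.
\]
Distance ties have probability zero. Bounds on expected suprema are proved for finite classes and extend by monotone convergence. The letter $C$ denotes constants free of $n$ and $m$.

We use the following standard facts; see Ledoux and Talagrand (1991, Theorem 4.4 and Lemma 6.3) and van der Vaart and Wellner (1996, Sections 2.2, 2.3 and 2.14).
\begin{itemize}
\item[(F1)] For independent random vectors, $\e\|\sum(V_j-\e V_j)\|\le2\e\|\sum\epsilon_jV_j\|$.
\item[(F2)] For fixed vectors $x_j$, $\e\|\sum\epsilon_ja_jx_j\|$ is nondecreasing in each $|a_j|$.
\item[(F3)] For exchangeable $V_j$, $j^{-1}\e\|V_1+\cdots+V_j\|$ is nonincreasing in $j$. (Average the leave-one-out sums.)
\item[(F4)] Let $\|P\|_{\cG}<\infty$ and $\cG_\delta=\{g-h:g,h\in\cG,\ \|g-h\|_2<\delta\}$ for $\delta>0$. Then $\cG$ is $P$-Donsker if and only if it is totally bounded in $L_2(P)$ and $\lim_{\delta\downarrow0}\limsup_jj^{-1/2}\phi_{\cG_\delta}(j)=0$. In that case it has an integrable envelope.
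\item[(F5)] If $\cG$ has a finite uniform entropy integral relative to $G$, then
$\e\|\sum\epsilon_ja_j\delta_{z_j}\|_{\cG}\le C\{\sum a_j^2G^2(z_j)\}^{1/2}$ for all finite sequences $(a_j,z_j)$.
\end{itemize}
In a totally bounded class, pointwise convergence implies $L_2(P)$ convergence, so $\cG_\delta$ is again pointwise measurable. Our geometric input is Stone's (1977) lemma, in the form given by Gy\"orfi et al.\ (2002, Corollary 6.1 and Lemma 6.2).

\begin{lemma}\label{lem:stone}
There is an integer $\gamma$, depending only on $d$, with the following properties. (i) In a finite subset of $\R^d$ without distance ties, each point is among the $k$ nearest neighbors of at most $\gamma k$ others. (ii) For all $x$ and $t>0$, $P\{z:P(B(z,\|z-x\|))\le t\}\le\gamma t$.
\end{lemma}

Let $(Z_a,U_a)$, $1\le a\le4n$, be an i.i.d.\ \emph{pooled sample}, with $Z_a\sim P$ and $U_a$ an independent uniform variable. Let $a(k)$ index the $k$th nearest neighbor of $X_a$ among the other pooled covariates. Let $X'\sim P$ be independent of $\cS$. Exchangeability and Lemma~\ref{lem:stone}(i) give, for $f\ge0$,
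\begin{equation}\label{eq:stone}
\e f(Z_{a(k)})\le\gamma k\,Pf,\qquad \e f(Z_{i(X')})\le\gamma\,Pf.
\end{equation}

\subsection{A decoupling lemma and proof of Theorem \ref{thm:comp}}

The next lemma is the main step. It combines the classical ghost sample with the coloring of a dependency graph, a device used for concentration by Janson (2004). Once we condition on the pooled sample, the graph has deterministically bounded degree.

\begin{lemma}\label{lem:dec}
Let $(X_j',U_j')$, $1\le j\le n$, be i.i.d.\ copies of $(X_a,U_a)$, independent of $\cS$. Let $H$ take values in a finite-dimensional normed space, and suppose $T=\sum_{j\le n}H(X_j',U_j',Z_{i(X_j')})$ is integrable. Then
\[
\e\|T-\e T\|\le64\gamma\sum_{k=1}^{4n-1}k^2\,\e\Big\|\sum_{a=1}^{4n}\epsilon_a\xi_{ak}H(X_a,U_a,Z_{a(k)})\Big\|,
\]
where the $\xi_{ak}$ are Bernoulli$(\rho^k)$, independent of each other and of everything else.
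\end{lemma}

\begin{proof}
Divide the pooled indices into $n$ fixed blocks of four. In each block assign the roles \emph{source}, \emph{query}, \emph{ghost source} and \emph{ghost query} by an independent uniform permutation. This produces four independent i.i.d.\ samples. Compute $T$ from the first two, and an independent copy $T'$ from the last two. Let $\cF$ be generated by the pooled sample without the roles. By symmetry $\e(T\mid\cF)=\e(T'\mid\cF)$, so
\[
\e\|T-\e T\|\le\e\|T-T'\|\le2\e\|T-\e(T\mid\cF)\|.
\]
Write $T=\sum_k\sum_aI_{ak}H_{ak}$, where $H_{ak}=H(X_a,U_a,Z_{a(k)})$ is $\cF$-measurable. Here $I_{ak}$ indicates that $a$ is a query, that $a(k)$ is a source, and that $a(1),\ldots,a(k-1)$ are not sources.

The probability that $j$ given members of one block are all not sources is $1-j/4\le\rho^j$. The event $I_{ak}=1$ requires this of the $k$ indices $a,a(1),\ldots,a(k-1)$. Blocks are independent, so $\Pr(I_{ak}=1\mid\cF)\le\rho^k$.

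Fix $k$ and condition on $\cF$. The variable $I_{ak}$ depends only on the blocks that meet $\{a,a(1),\ldots,a(k)\}$. There are at most $k+1$ of them. By Lemma~\ref{lem:stone}(i), each block meets at most $4(\gamma k+1)$ such sets. Thus $I_{ak}$ shares a block with at most $4(k+1)(\gamma k+1)\le16\gamma k^2$ of the variables $I_{a'k}$, itself included. Greedy coloring splits the indices into at most $16\gamma k^2$ classes, within each of which the $I_{ak}$ are conditionally independent.

In one class $\mathcal C$ we may couple so that $I_{ak}\le\xi_{ak}$ for all $a\in\mathcal C$. By (F1) and (F2),
\[
\e\Big[\Big\|\sum_{a\in\mathcal C}\{I_{ak}-\e(I_{ak}\mid\cF)\}H_{ak}\Big\|\,\Big|\,\cF\Big]
\le2\e\Big[\Big\|\sum_{a=1}^{4n}\epsilon_a\xi_{ak}H_{ak}\Big\|\,\Big|\,\cF\Big].
\]
Sum over the classes and over $k$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
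All norms are over $\cH$, and $C$ depends only on $d$. Put $\Lambda=n_*^{-1}\sum_kk^3\psi(\rho^kn_*)$.

Apply Lemma~\ref{lem:dec} with $H(x,u,z)=w(x,u)\delta_z$, where $|w|\le1$ and $\Pr\{w(x,U)\ne0\}\le\kappa\le1$ for every $x$. Fix $k$ and condition on the $Z_a$. By Lemma~\ref{lem:stone}(i), the indices split into $\gamma k$ sets on each of which $a\mapsto a(k)$ is injective. The multipliers $|\xi_{ak}w(X_a,U_a)|$ are conditionally independent and dominated by Bernoulli$(\kappa\rho^k)$ variables. By (F2), each set contributes at most the conditional mean of $\|\sum_{b\le4n}\epsilon_b\xi_b'\delta_{Z_b}\|$, where the $\xi_b'$ are i.i.d.\ Bernoulli$(\kappa\rho^k)$ and independent of the data. The unconditional mean is $\e\phi_{\cH}(\sum_b\xi_b')$, which is at most $\psi(4n\kappa\rho^k)$ by Jensen's inequality. Since $\psi(ct)\le c\psi(t)$ for $c\ge1$,
\begin{equation}\label{eq:thin}
\e\|T-\e T\|\le Cn\kappa\Lambda\qquad\text{whenever }n\kappa\ge n_*/4.
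\end{equation}

First take $w=r/R$ and $\kappa=1$. Then $\nu=(R/n)\e(T\mid\cS)$, so Jensen's inequality and \eqref{eq:thin} give $\e\|\nu-Q_n\|\le CR\Lambda$.

Next let $e_j=j^{-1}\e\|\sum_{l\le j}\epsilon_l\delta_{Z_{i(\tilde X_l)}}\|$, which is nonincreasing by (F3). Applying (F1) given $\cS$ yields $\e\|\hat Q-\nu\|\le2e_m$. Put $t=\min(m,n)/(2R)$, and note that $t\le m/2$ because $R\ge1$. Let $w(x,U)$ take each of the values $\pm1$ with probability $tr(x)/(2n)$, and be zero otherwise. We may take $\kappa=tR/n$, and then $n\kappa\ge n_*/2$.

The number $M$ of nonzero multipliers in $T$ is binomial$(n,t/n)$. Given $M$, the corresponding queries are i.i.d.\ from $Q$, independent of $\cS$, and carry independent signs. Hence $\e T=0$ and
\[
\e\|T\|=\e(Me_M)\ge e_m\e\{MI(M\le m)\}
=e_mt\Pr\{\mathrm{Bin}(n-1,t/n)<m\}\ge e_mt/2,
\]
by Markov's inequality. Now \eqref{eq:thin} gives $e_m\le CR\Lambda$. The triangle inequality completes the proof.
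\end{proof}

\subsection{Moments of Voronoi cells}

The following lemma extends the one-cell calculation of Devroye et al.\ (2017) to several cells and two measures; compare Sharpnack (2019) and Chen and Han (2026). Let
\[
\alpha_{d,c}=\int\exp\Big\{-\Big|\bigcup_{l\le c}B(w_l,\|w_l\|)\Big|\Big\}\,dw_1\cdots dw_c,
\]
so that $\alpha_{d,1}=1$ and $\alpha_{d,2}=\alpha_d$.

\begin{lemma}\label{lem:vor}
Suppose $r\le R$, and fix positive integers $c_1,\ldots,c_b$. For $n\ge2b$ the functions
\[
\Psi_n(x_1,\ldots,x_b)=\e\Big\{\prod_{i\le b}(nq_i)^{c_i}\,\Big|\,X_1=x_1,\ldots,X_b=x_b\Big\}
\]
are uniformly bounded. They converge $P^b$-almost everywhere to $\prod_i\alpha_{d,c_i}r(x_i)^{c_i}$.
\end{lemma}

\begin{proof}
Let $c=\sum_ic_i$. For points $z_{il}\in\R^d$, $l\le c_i$, put $S_{il}=B(z_{il},\|z_{il}-x_i\|)$, $u_{il}=nP(S_{il})$ and $S=\bigcup S_{il}$. Then
\[
\Psi_n=n^c\int I(x_1,\ldots,x_b\notin S)\{1-P(S)\}^{n-b}\prod_{i,l}dQ(z_{il}).
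\]
The integrand is at most $\exp(-\max u_{il}/2)\le\prod e^{-u_{il}/(2c)}$. Lemma~\ref{lem:stone}(ii) gives $nQ(u_{il}\le t)\le\gamma Rt$, and hence $n\int e^{-\beta u_{il}}dQ(z_{il})\le\gamma R/\beta$ for $\beta>0$. Therefore $\Psi_n\le(2c\gamma R)^c$.

Let the $x_i$ be distinct Lebesgue points of $f_0$ and $f_1$ with $f_0(x_i)>0$. Substitute $z_{il}=x_i+h_iw_{il}$, where $h_i=\{nf_0(x_i)\}^{-1/d}$. Fix $A>0$. In $L_1(B(0,2A))$,
\[
f_0(x_i+h_i\,\cdot)/f_0(x_i)\to1,\qquad f_1(x_i+h_i\,\cdot)/f_0(x_i)\to r(x_i).
\]
On the region where all $\|w_{il}\|\le A$, the indicator is eventually one, and $nP(S)\to\sum_i|\bigcup_lB(w_{il},\|w_{il}\|)|$ uniformly. The contribution of this region thus tends to the claimed limit with each integral restricted to $\|w_{il}\|\le A$.

If $\|w_{il}\|>A$, then $S_{il}$ contains a ball of radius $h_iA$ with $x_i$ on its boundary. So $u_{il}\ge\omega_dA^d/2$ for large $n$, uniformly in $w_{il}$. The remaining region therefore contributes at most $c\exp\{-\omega_dA^d/(8c)\}(4c\gamma R)^c$. Let $A\to\infty$.
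\end{proof}

We record three consequences for bounded $r$. First, $dQ_n/dP=r_n$, where
\begin{equation}\label{eq:rn}
r_n(x)=\e(nq_1\mid X_1=x)=n\int\{1-P(B(z,\|z-x\|))\}^{n-1}f_1(z)\,dz,
\end{equation}
and $r_n\to r$ boundedly and $P$-almost everywhere. Second, $\e\sum_in^2q_i^4=O(1/n)$, so $\sqrt n\max_iq_i=o_p(1)$. Third, for bounded $f$ and $c=1,2$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^n(nq_i)^cf(X_i)\to\alpha_{d,c}P(r^cf)\quad\text{in probability}.
\end{equation}
Indeed, by the lemma with $b=1$ and $b=2$, the mean converges to this limit and the second moment converges to its square.

\subsection{Proof of Theorem \ref{thm:main}}

Steps 1--3 assume $r\le R$.

\medskip\noindent\emph{Step 1: equicontinuity.}
Let $\varepsilon>0$. By (F4) there are $\delta>0$ and $A<\infty$ such that $\phi_{\cG_\delta}(j)\le\varepsilon j^{1/2}+Aj^{1/4}$ for all $j$. Theorem~\ref{thm:comp} gives
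\[
\e\|\W_{n,m}\|_{\cG_\delta}\le CR(\varepsilon+An_*^{-1/4}).
\]
So $\W_{n,m}$, like $\G_n$, is asymptotically equicontinuous on the totally bounded space $(\cG,\|\cdot\|_2)$.

By linearity and the Cram\'er--Wold device, it remains to find the limit of $\W_{n,m}g+\G_nh$ for $g,h\in L_2(P)$. Theorem~\ref{thm:comp} for a single function gives $\e|\W_{n,m}g|\le CR\|g\|_2$. Also $\e|\G_nh|\le\|h\|_2$, and the claimed covariances are continuous in $L_2(P)$. We may therefore assume that $g$ and $h$ are bounded. Since $Q_ng=Q_ng_1$, we have $\W_{n,m}g+\G_nh=A_1+A_2+A_3+A_4$, where
\begin{gather*}
A_1=\sqrt{n_*}(\hat Q-\nu)g,\qquad A_3=\G_nh_1,\qquad A_4=\sqrt{n_*}(\nu-Q_n)g_1,\\
A_2=\sum_{i=1}^n\{\sqrt{n_*}\,q_i(g-g_1)(Z_i)+n^{-1/2}(h-h_1)(Z_i)\}.
\end{gather*}

\medskip\noindent\emph{Step 2: $A_4$ is negligible.}
Apply Lemma~\ref{lem:dec} with $H(x,u,(x',y'))=r(x)\{g_1(x')-g_1(x)\}$. Then $\nu g_1-Qg_1=\e(T\mid\cS)/n$, so
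\[
\e|A_4|\le n^{-1/2}\e|T-\e T|\le CR\sum_{k<4n}k^2\rho^{k/2}\big[\e\{g_1(X_{a(k)})-g_1(X_a)\}^2\big]^{1/2}.
\]
For fixed $k$, $X_{a(k)}-X_a\to0$ in probability. The last expectation thus tends to zero if $g_1$ is replaced by a continuous function $f$ with compact support. By \eqref{eq:stone}, this replacement changes its square root by at most $(1+\sqrt{\gamma k})\|g_1-f\|_2$, which can be made arbitrarily small. Dominated convergence in $k$ gives $\e|A_4|\to0$.

\medskip\noindent\emph{Step 3: the Gaussian terms.}
For bounded $f$, Theorem~\ref{thm:comp} gives $\e|\nu f-Q_nf|\le\e|\hat Qf-Q_nf|\to0$. Moreover $Q_nf\to Qf$ because $r_n\to r$. Hence $\var_\nu(g)\to\var_Q(g)$ in probability. Given $\cS$, the donors are i.i.d.\ from $\nu$, and $n_*/m\to\eta$. By the Lindeberg theorem, the conditional characteristic function of $A_1$ converges in probability to that of $\mathcal N\{0,\eta\var_Q(g)\}$.

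Given $X_1,\ldots,X_n$, the summands of $A_2$ are independent and centered. They are bounded by $C(\sqrt n\max_iq_i+n^{-1/2})=o_p(1)$. Their variances add up to
\[
\frac1n\sum_{i=1}^n\Big\{\frac{n_*}{n}(nq_i)^2v_{gg}(X_i)+2\sqrt{\frac{n_*}{n}}\,nq_i\,v_{gh}(X_i)+v_{hh}(X_i)\Big\}.
\]
By \eqref{eq:lln}, this converges in probability to
\[
(1-\eta)\alpha_dP(r^2v_{gg})+2\sqrt{1-\eta}\,Qv_{gh}+Pv_{hh}.
\]
The conditional characteristic function of $A_2$ therefore converges in probability to the centered normal one with this variance. Finally, $A_3\rightsquigarrow\mathcal N\{0,\var_P(h_1)\}$. In $\e\exp\{\mathrm it(A_1+A_2+A_3)\}$, condition first on $\cS$ and then on $X_1,\ldots,X_n$. The three limits multiply, which proves the theorem in case (i).

\medskip\noindent\emph{Step 4: case (ii).}
For large $t$, let $Q^{[t]}=Q(\cdot\mid r\le t)$. Its density ratio $r^{[t]}$ is bounded, and $\Delta_t=r-r^{[t]}$ satisfies $\|\Delta_t\|_p\to0$ as $t\to\infty$. Replace each $\tilde X_j$ with $r(\tilde X_j)>t$ by an independent draw from $Q^{[t]}$. This gives an i.i.d.\ sample from $Q^{[t]}$, with W-estimator $\hat Q^{[t]}$. Put $V=\hat Q-\hat Q^{[t]}$. Below, $C$ is also free of $t$.

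On the event of a replacement, the removed and inserted points have sub-probability $P$-densities $\Delta_t^+$ and $\Delta_t^-$. Apply (F1) given $\cS$, and then (F5) separately to the removed and the inserted terms. With H\"older's inequality and \eqref{eq:stone}, this yields
\[
\sqrt m\,\e\|V-\e(V\mid\cS)\|_{\cG}
\le C\big[\e\{|\Delta_t(X')|G^2(Z_{i(X')})\}\big]^{1/2}
\le C\|\Delta_t\|_{p/2}^{1/2}\|G\|_{p'}.
\]
Next, $\e(V\mid\cS)=\e(T\mid\cS)/n$ for $H(x,u,z)=\Delta_t(x)\delta_z$. By Lemma~\ref{lem:dec}, (F5), H\"older's inequality and \eqref{eq:stone},
\begin{align*}
\sqrt n\,\e\|\e(V\mid\cS)-\e V\|_{\cG}
&\le C\sum_{k<4n}k^2\rho^{k/2}\big[\e\{\Delta_t^2(X_a)G^2(Z_{a(k)})\}\big]^{1/2}\\
&\le C\|\Delta_t\|_p\|G\|_{p'}\sum_kk^{5/2}\rho^{k/2}.
\end{align*}
Hence $\sup_{n,m}\sqrt{n_*}\,\e\|V-\e V\|_{\cG}\to0$ as $t\to\infty$.

Case (i) applies to each $Q^{[t]}$. Its limiting covariances converge to the claimed ones by dominated convergence, since $r^{[t]}\le2r$ for large $t$ and $P\{(1+r^2)G^2\}<\infty$. Both asymptotic equicontinuity and finite-dimensional convergence therefore pass to $(\W_{n,m},\G_n)$. \qed

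\subsection{Proofs of Corollary \ref{cor:scalar} and Proposition \ref{prop:nec}}

\begin{proof}[Proof of Corollary \ref{cor:scalar}]
Part (i) is Theorem~\ref{thm:main} with $\cG=\{g\}$.

For (ii), at a Lebesgue point $x$ of $f_0$ we have $\Pr(\|X_{i(x)}-x\|\ge n^{-1/d})\to e^{-\omega_df_0(x)}$. The expectation in \eqref{eq:lzl} is therefore at least of order $n^{-2/d}$, which forces $d=1$. The probability in \eqref{eq:lzl} equals $\e\sum_iq_i^2$. Since $Q\ge Q(r\le t)Q^{[t]}$, Lemma~\ref{lem:vor} for $Q^{[t]}$ gives
\[
\liminf_n\,n\,\e\sum_iq_i^2\ge\alpha_dP\{r^2I(r\le t)\}
\]
for all large $t$. So $Pr^2<\infty$. The Lipschitz condition and \eqref{eq:lzl} give $\e\hat\theta-\theta=o(n^{-1/2})$. Now apply (i), with $m/n_*\to1/\eta$ and $c=(1-\eta)/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
(i) Sufficiency is Theorem~\ref{thm:main}. For necessity, fix $m$. On the event that the $m$ donors are distinct, their joint law has $P^m$-density $n^{-m}n(n-1)\cdots(n-m+1)\Psi_n$, with $b=m$ and all $c_i=1$. By Lemma~\ref{lem:vor}, this converges in $L_1$ to the probability density $\prod_jr(x_j)$. So the joint law of the donors tends to $Q^m$ in total variation. Also $\|Q_n-Q\|_{\cG}\le P(|r_n-r|G)\to0$ for an integrable envelope $G$.

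Choose $n=n(m)\ge m^2$ so that both distances are at most $1/m$. Along this sequence $n_*/m\to1$, and $\W_{n,m}$ can be coupled with $\sqrt{n_*/m}$ times the empirical process of $m$ draws from $Q$, with difference $o_p(1)$. Thus $\cG$ is $Q$-Donsker.

Let $P\le LQ$. Rejection sampling turns $j$ draws from $Q$ into a binomial$(j,1/L)$ number of draws from $P$. By (F2) and (F3), $\phi_{\cH}(j)$ is then at most $L$ times its analogue under $Q$, for every $\cH$. The two $L_2$ norms are equivalent, so (F4) shows that $\cG$ is $P$-Donsker.

(ii) For bounded $f$, the coupling in Step 4 gives $\e|\hat Qf-\hat Q^{[t]}f|\le2\|f\|_\infty Q(r>t)$. By Step 3 it follows that $\hat Qf\to Qf$ in probability, whatever $r$ is. Take $f=rI(r\le A)$, for which $Qf=Pf^2$. By the Cauchy--Schwarz inequality,
\[
n\sum_i\hat p_i^2\ge(\hat Qf)^2/\mathbb P_nf^2\to Pf^2
\]
in probability. Letting $A\to\infty$ shows that $n\sum_i\hat p_i^2\to\infty$ in probability.

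Let $\hat\theta'$ be computed after redrawing the responses given the covariates, and let $v_0>0$ be a lower bound for $v_{gg}$. Given all covariates, $\hat\theta-\hat\theta'$ has second moment at least $2v_0\sum_i\hat p_i^2$ and fourth moment at most $C(\sum_i\hat p_i^2)^2$. By the Paley--Zygmund inequality, $(\hat\theta-\hat\theta')^2\ge v_0\sum_i\hat p_i^2$ with probability bounded away from zero. As $n_*/n\to1-\eta>0$, the sequence $\sqrt{n_*}(\hat\theta-\hat\theta')$ is not bounded in probability. The claim follows because $\hat\theta'$ has the same law as $\hat\theta$.
\end{proof}

\subsection{Proofs for the bias}

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{as:smooth}, take $r=0$ outside $K$. There are continuous functions $b_j$ supported in $K$, with $b_1$ given by \eqref{eq:b1}, such that
\[
\sup_x\Big|r_n(x)-r(x)-\sum_{1\le j\le s/2}n^{-2j/d}b_j(x)\Big|=o(n^{-s/d})+O(n^{-1}).
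\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ and a positive $C^s$ function $\tilde f$ on $\R^d$ that is constant outside a compact set and equals $f_0$ within distance $\delta$ of $K$. For real $h$ define
\[
A_h(x,u)=\int_{B(u,\|u\|)}\tilde f(x+hw)\,dw,\qquad
\Phi(h,x)=\int e^{-A_h(x,u)}f_1(x+hu)\,du.
\]
Note that $A_h(x,u)\ge c\|u\|^d$ for some $c>0$.

In \eqref{eq:rn} put $z=x+hu$ with $h=n^{-1/d}$. The region $\|hu\|>\delta$ contributes an exponentially small amount to both $r_n$ and $\Phi$, uniformly in $x$. Elsewhere, $z\in K$ implies $nP(B(z,\|z-x\|))=A_h(x,u)$. For $0\le A\le n$ and $n\ge2$,
\[
|(1-A/n)^{n-1}-e^{-A}|\le(A^2e^{-A}+Ae^{-A/2})/n\le Ce^{-A/4}/n.
\]
Hence $r_n(x)=\Phi(n^{-1/d},x)+O(n^{-1})$ uniformly in $x$.

The derivatives of $\tilde f$ and $f_1$ up to order $s$ are bounded and uniformly continuous. The first $s$ derivatives in $h$ of the integrand of $\Phi$ are dominated by a polynomial in $\|u\|$ times $e^{-c\|u\|^d}$. So $\Phi$ has a Taylor expansion at $h=0$ with remainder $o(h^s)$ uniformly in $x$. Its coefficients are continuous and vanish outside $K$. We have $\Phi(0,\cdot)=r$, and the substitution $(u,w)\mapsto(-u,-w)$ shows that $\Phi$ is even in $h$. This proves the expansion.

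To identify $b_1$, let $\varphi$ be smooth with compact support. A change of variables gives
\[
\int\varphi(x)\tilde f(x)\Phi(h,x)\,dx=\int f_1(z)\int\varphi(z+hu)k_h(z,u)\,du\,dz,
\]
where $k_h(z,u)=\tilde f(z+hu)\exp\{-\int_{B(0,\|u\|)}\tilde f(z+hw)\,dw\}$. In polar coordinates one sees that $\int k_h(z,u)\,du=1$ for every $h$. For $z\in K$, the derivative of $k_h$ at $h=0$ is $(u^\top\nabla\log f_0)k_0$, and $\int uu^\top k_0\,du$ is $\Gamma(1+2/d)(\omega_df_0)^{-2/d}/d$ times the identity matrix. Comparing coefficients of $h^2$,
\begin{align*}
\int\varphi f_0b_1
&=\frac{\Gamma(1+2/d)}{d\,\omega_d^{2/d}}\int f_1f_0^{-2/d}\big(\tfrac12\Delta\varphi+\nabla\varphi^\top\nabla\log f_0\big)\\
&=\frac{\Gamma(1+2/d)}{2d\,\omega_d^{2/d}}\int\zeta\operatorname{div}(f_0^2\nabla\varphi).
\end{align*}
Two integrations by parts give \eqref{eq:b1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
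Since $\sup_{\cG}P|g|<\infty$, Lemma~\ref{lem:bias} gives, uniformly over $\cG$,
\begin{equation}\label{eq:expand}
(Q_n-Q)g=\sum_{1\le j\le s/2}n^{-2j/d}P(b_jg)+o(n^{-s/d})+O(n^{-1}).
\end{equation}
Together with Theorem~\ref{thm:main} and $n_*\le n$, this proves (i) and sufficiency in (ii).

The function $\zeta$ is nonzero with compact support, so $\int\zeta\operatorname{div}(f_0^2\nabla\zeta)=-\int f_0^2\|\nabla\zeta\|^2<0$. Thus $b_1\,dP$ is a nonzero signed measure, and $P(b_1g)\ne0$ for some $g\in\cG_0$. If $n_*$ is not $o(n^{4/d})$, then $\sqrt{n_*}\,n^{-2/d}\to\lambda\in(0,\infty]$ along a subsequence. Along it, $\sqrt{n_*}(\hat Q-Q)g$ diverges or has a limit with nonzero mean. This proves necessity.

For (iii), apply \eqref{eq:expand} to each subsample. Rounding the sizes costs $O(n^{-1})$. The terms with $j\le J$ cancel by the choice of the $a_l$. The terms with $j>J$ and the remainders are $o(n^{-1/2})$. The centered processes $\sqrt{n_*}(\hat Q_l-\e\hat Q_l)$ are independent and converge weakly to $\tau_l^{-1/2}\W$, which gives the result.
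\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:boundary}]
Let $h=n^{-1/d}$, let $e_1$ be the first coordinate vector, and let $\mathbb H=\{w:w^\top e_1>0\}$. A ball centered in the cube with radius at most $\sqrt d$ has at least a fixed fraction of its volume in the cube. Dominated convergence in \eqref{eq:rn} therefore gives, for $a\ge0$ and $x'\in(0,1)^{d-1}$,
\[
r_n(ah,x')\to\chi(a)=\int_{\mathbb H}\exp\{-|B(w,\|w-ae_1\|)\cap\mathbb H|\}\,dw.
\]
The function $\chi$ is continuous. A ball centered in $\mathbb H$ has more than half of its volume in $\mathbb H$, so $\chi(0)<\int_{\mathbb H}\exp(-\omega_d\|w\|^d/2)\,dw=1$.

Fix $t>0$ with $\beta=\int_0^t\{\chi(a)-1\}\,da<0$, and let $g_n=I(x^\top e_1\le th)\in\cG_0$. By bounded convergence, $n^{1/d}(Q_n-Q)g_n\to\beta$. By asymptotic equicontinuity, $\W_{n,m}g_n=o_p(1)$. Hence
\[
\sqrt{n_*}(\hat Q-Q)g_n=\{\beta\sqrt{1-\eta}+o(1)\}\,n^{1/2-1/d}+o_p(1).
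\]
This diverges for $d\ge3$ and has a nonzero limit for $d=2$. Weak convergence to $\W$, whose paths are uniformly continuous in $L_2(P)$, would force it to tend to zero.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:band} and Theorem \ref{thm:missing}}

\begin{proof}[Proof of Corollary \ref{cor:band}]
The processes $\sqrt{n_*/L}(\hat Q^{(l)}-Q)$ converge jointly to $L$ independent copies of $\W$. The vector $(\sqrt L(\bar Q-Q),V_1,\ldots,V_{L-1})$ is an orthogonal transformation of $(\hat Q^{(l)}-Q)_{l\le L}$, so it has the same limit after scaling. The law of a Gaussian supremum can have an atom only at the left end of its support (Tsirelson, 1975). For the tight centered process $\W$ this point is zero, and $\Pr(\|\W\|_{\cG}=0)=0$. The $L$ limiting norms are thus i.i.d.\ and continuous, and the first is the largest with probability $1/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:missing}]
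Write
\[
\hat\mu-\mu=\hat\eta(\mathbb P_n-P)+(1-\hat\eta)(\hat Q-Q)+(\hat\eta-\eta)(P-Q).
\]
Given $D_1,D_2,\ldots$, the two samples are as in Section~\ref{sec:shift}, and $\hat\eta\to\eta$ almost surely. By Theorem~\ref{thm:main} and the bias condition, $\sqrt N$ times the first two terms converges conditionally to $\sqrt\eta\,\G+\sqrt{(1-\eta)/\eta}\,\W$. The third term depends only on the $D_i$, so it contributes an independent Gaussian limit. The total covariance is
\begin{gather*}
\eta\cov_P(g,h)+(1-\eta)\cov_Q(g,h)+\eta(1-\eta)(Pg-Qg)(Ph-Qh)\\
{}+2(1-\eta)Qv_{gh}+\alpha_d(1-\eta)^2P(r^2v_{gh})/\eta.
\end{gather*}
The first line equals $\cov_\mu(g,h)$. In the second, substitute $\eta\,dP=\pi\,d\mu$ and $(1-\eta)\,dQ=(1-\pi)\,d\mu$.
\end{proof}

\end{document}
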